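\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\setenumerate{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Sharp rates of asymptotic regularity of the Tikhonov-Mann iteration with oscillating step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the worst-case residual of the Tikhonov-Mann iteration with $\beta_n=1-\frac{2}{n+2}$ and constant $\lambda\in(0,1)$, for families of nonexpansive mappings that have a common fixed point and satisfy the resolvent inequality with respect to step sizes $(\gamma_n)$. In place of bounded variation we assume that $\abs{\gamma_n-1}\le\delta_n\le\frac12$, where $(\delta_n)$ is nonincreasing and $((n+2)\delta_n)$ is nondecreasing. The worst-case residual has exact order $1/n+\delta_n^2$ in Hilbert, normed and CAT(0) spaces, and exact order $1/n+\sqrt{\delta_n/n}+\delta_n^2$ in $W$-hyperbolic spaces. Thus the linear rate that Cheval proved for $\gamma_n=1+\frac1{n+2}$ extends to all such step sizes if and only if $\delta_n=O(1/\sqrt n)$ in the first three classes, and if and only if $\delta_n=O(1/n)$ in the last.
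\end{abstract}

\section{Introduction}

In \cite{Che23}, Cheval extends an algorithm of Bo\c{t} and Meier \cite{BotMei21} to $W$-hyperbolic spaces. Given nonexpansive mappings $(T_n:X\to X)$ with a common fixed point, he considers the \emph{Tikhonov-Mann iteration}, which for a constant relaxation parameter $\lambda\in(0,1)$ reads
\begin{align}
x_{n+1}=(1-\lambda)u_n+\lambda T_nu_n,\qquad u_n=(1-\beta_n)u+\beta_nx_n. \label{eq:tm}
\end{align}
The main examples, such as resolvents and forward-backward operators, come with step sizes $\gamma_n>0$ and satisfy the \emph{resolvent inequality}
\begin{align}
d(T_mx,T_nx)\le\frac{\abs{\gamma_m-\gamma_n}}{\gamma_n}\,d(x,T_nx)\qquad(x\in X,\ m,n\in\N), \label{eq:res}
\end{align}
which is Condition (C1) of Leu\c{s}tean, Nicolae and Sipo\c{s} \cite{LeuNicSip18}. By \cite[Theorem~3.10]{Che23}, for $\beta_n=1-\frac2{n+2}$ and $\gamma_n=1+\frac1{n+2}$ every such family satisfies $d(x_n,T_nx_n)=O(1/n)$. In other words, it has a linear rate of $(T_n)$-asymptotic regularity.

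Linear rates for a single mapping are due to Cheval, Kohlenbach and Leu\c{s}tean \cite{CheKohLeu23}, who apply a lemma of Sabach and Shtern \cite{SabSht17}. The same lemma gives linear rates for Halpern-type and viscosity iterations with particular monotone step sizes \cite{CheLeu23,FirLeu24}. See also \cite{Che24,FirLeu25} for further quantitative results on families of mappings. The recursive inequality behind these linear rates accumulates the increments $\abs{\gamma_{n+1}-\gamma_n}$, and the general rates for \eqref{eq:res} in \cite{Che23} require their sum to be finite. The sharpness results of \cite{BraCom18,ConCom23} concern a single mapping of a normed space.

In this paper, we keep $\beta_n=1-\frac2{n+2}$ and $\lambda\in(0,1)$, and ask how far the step sizes may oscillate. We assume that $\abs{\gamma_n-1}\le\delta_n\le\frac12$, where $(\delta_n)$ is nonincreasing and $((n+2)\delta_n)$ is nondecreasing, and that $u,x_0$ are within distance $1$ of a common fixed point. Theorem~\ref{thm:sharp} shows that, up to constants depending only on $\lambda$, the worst value of $d(x_n,T_nx_n)$ under \eqref{eq:res} is
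\begin{align*}
&\frac1n+\delta_n^2 &&\text{in Hilbert, normed and CAT(0) spaces},\\
&\frac1n+\sqrt{\frac{\delta_n}{n}}+\delta_n^2 &&\text{in $W$-hyperbolic spaces}.
\end{align*}
Hence, in $W$-hyperbolic spaces, the order $1/n$ of the deviation of the step sizes in \cite[Theorem~3.10]{Che23} is the largest that guarantees a linear rate by itself. In normed and CAT(0) spaces it can be raised to $1/\sqrt n$, and no further. The lower bounds are for the class of all families satisfying \eqref{eq:res}; we do not claim them for resolvents.

For the upper bounds, we first show that $(x_n)$ stays close to an orbit of a single mapping, and then bound the residual by a stopped random walk on pairs of indices. The use of random walks goes back to Baillon and Bruck \cite{BaiBru96} and to Cominetti, Soto and Vaisman \cite{ComSotVai14}, for the Krasnoselskii-Mann iteration. It was extended to inexact iterations by Bravo, Cominetti and Pavez-Sign\'e \cite{BraComPav19}, the work closest to our argument, and to CAT(0) spaces by Foglia and Colao \cite{FogCol25}. The new issue here is the anchor $u$, which costs $O(1/n)$ at each step of the walk. We show that this cost cancels in normed and CAT(0) spaces, and we construct a $W$-hyperbolic space in which it does not. The construction uses an approximate form of an extension result of Basso \cite{Bas20}.

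\section{Preliminary notions}

\subsection{Quantitative notions}

We fix $\lambda\in(0,1)$. The letters $C,c$ denote positive constants that depend only on $\lambda$ and may change from one occurrence to the next. We write $a\asymp b$ for $cb\le a\le Cb$, and $a_+=\max\set{a,0}$. A \emph{rate of $(T_n)$-asymptotic regularity} for $(x_n)$ is a function $\Phi:\N\to\N$ such that $d(x_n,T_nx_n)\le\frac1{k+1}$ whenever $n\ge\Phi(k)$.

The next lemma is a gambler's ruin estimate. The probability space is finite and filtered, and $\E_j$ is the conditional expectation at time $j$.

\begin{lemma}\label{lem:walk}
Let $P\in\N^*$ and $B,L,D,\eps,\eps'\ge0$. Let $H_j\ge0$ and $V_j$, for $0\le j\le P^2$, be adapted, with $H_0\le1/\lambda$ and $V_0$ constant, and with
\[
V_j\le B+LH_j+D\mathbf 1_{\set{H_j>0}}.
\]
Suppose that, for $j<P^2$, on the event $\set{H_j>0}$ we have
\begin{gather*}
\E_jH_{j+1}=H_j,\qquad\abs{H_{j+1}-H_j}\le1/\lambda,\qquad\E_j(H_{j+1}-H_j)^2\ge1-\lambda,\\
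V_j\le\E_jV_{j+1}+\eps+\eps'H_j.
\end{gather*}
Then $V_0\le B+C(L+D/P+\eps P+\eps'P^2)$.
\end{lemma}
\begin{proof}
Let $\tau$ be the least $j$ such that $H_j=0$, $H_j\ge P$ or $j=P^2$. By optional stopping, $\E H_{\min\set{j,\tau}}=H_0$ for all $j$, and
\[
(1-\lambda)\E\tau\le\E H_\tau^2\le(P+1/\lambda)H_0.
\]
Thus $\E\tau\le CP$. By Markov's inequality, the probability that $H_\tau>0$ is at most $H_0/P+\E\tau/P^2\le C/P$. The claim now follows from $V_0\le\E V_\tau+\eps\E\tau+\eps'P^2H_0$.
\end{proof}

\subsection{$W$-hyperbolic spaces}

A \emph{$W$-hyperbolic space} \cite{Koh05} is a metric space $(X,d)$ with a mapping $W:X^2\times[0,1]\to X$ such that, for all $x,y,z,w\in X$ and $t,t'\in[0,1]$,
\begin{center}
\begin{tabular}{ll}
(W1) & $d(z,W(x,y,t))\le(1-t)d(z,x)+td(z,y)$,\\[1mm]
(W2) & $d(W(x,y,t),W(x,y,t'))=\abs{t-t'}d(x,y)$,\\[1mm]
(W3) & $W(x,y,t)=W(y,x,1-t)$,\\[1mm]
(W4) & $d(W(x,z,t),W(y,w,t))\le(1-t)d(x,y)+td(z,w)$.
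\end{tabular}
\end{center}
We write $(1-t)x+ty$ for $W(x,y,t)$. Products of such spaces, with the supremum metric and coordinatewise $W$, are again $W$-hyperbolic.

Normed spaces and CAT(0) spaces are $W$-hyperbolic. In a CAT(0) space we also have
\begin{gather}
d^2(z,(1-t)x+ty)\le(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y),\label{eq:cn}\\
d^2(x,w)+d^2(y,z)-d^2(x,z)-d^2(y,w)\le2d(x,y)d(z,w).\label{eq:cs}
\end{gather}
The first is the usual comparison inequality, and the second is the Cauchy-Schwarz inequality of Berg and Nikolaev \cite{BerNik08}.

\subsection{Injective hulls}

A metric space $Y$ is \emph{injective} if every nonexpansive mapping from a subset of a metric space into $Y$ has a nonexpansive extension to the whole space. Every finite metric space $A$ is contained in an injective space $Y$, its \emph{injective hull}, such that
\begin{align}
d(y,a)=\max_{a'\in A}\,\bigl(d(a,a')-d(y,a')\bigr)\qquad(y\in Y,\ a\in A);\label{eq:hull}
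\end{align}
see \cite{Isb64} and \cite[Section~3]{Lan13}. Let $[y]$ be the Dirac measure at $y$. For finitely supported probability measures, the Kantorovich distance $d_K(\mu,\mu')$ is the least value of $\E d(a,a')$ over random pairs $(a,a')$ with marginals $\mu,\mu'$. The following is an approximate version of \cite[Lemmas~2.5 and~3.3]{Bas20}.

\begin{lemma}\label{lem:extension}
Let $A$ be a finite metric space and $\eta>0$. Consider finitely many pairs $(\mu_i,b_i)$ of a probability measure on $A$ and a point of $A$, including all pairs $([a],a)$. Suppose that
\[
d(b_i,b_j)\le d_K(\mu_i,\mu_j)+\eta\quad\text{for all }i,j.
\]
Then the injective hull $Y$ of $A$ has a $W$-hyperbolic structure such that $d(W(a,a',t),b_i)\le\eta$ whenever $\mu_i=(1-t)[a]+t[a']$.
\end{lemma}
\begin{proof}
Let $y\in Y$. By \eqref{eq:hull}, there is $a'\in A$ with
\[
d(y,b_i)=d(b_i,a')-d(y,a')\le d_K(\mu_i,[a'])+\eta-d(y,a')\le d_K(\mu_i,[y])+\eta.
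\]
Take the space of finitely supported probability measures on $Y$, with the metric $d_K$, and for each $i$ attach a segment of length $\eta$ at $\mu_i$. Send its free end to $b_i$, and send each $[y]$ to $y$. This mapping is nonexpansive, so it has a nonexpansive extension $b$, and $d(b(\mu_i),b_i)\le\eta$.

Put $W(y,y',t)=b((1-t)[y]+t[y'])$. Then (W3) is clear, and (W1) and (W4) follow from the nonexpansiveness of $b$. The path $W(y,y',\cdot)$ joins $y$ to $y'$ and is $d(y,y')$-Lipschitz, which forces (W2).
\end{proof}

\section{Main results}

Let $\alpha_n=\frac2{n+2}$ and $\beta_n=1-\alpha_n$. We fix a sequence $(\delta_n)$ in $(0,\frac12]$ such that
\begin{align}
(\delta_n)\text{ is nonincreasing and }((n+2)\delta_n)\text{ is nondecreasing}.\label{eq:env}
\end{align}
An \emph{instance} consists of a $W$-hyperbolic space $X$ and the following data:
\begin{center}
\begin{tabular}{ll}
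(I1) & step sizes $(\gamma_n)$ with $\abs{\gamma_n-1}\le\delta_n$ for all $n$,\\[1mm]
(I2) & nonexpansive mappings $(T_n:X\to X)$ satisfying \eqref{eq:res},\\[1mm]
(I3) & a common fixed point $p$ and points $u,x_0$ with $d(u,p),d(x_0,p)\le1$.
\end{tabular}
\end{center}
The number $1$ in (I1) and (I3) is a normalization, since one can rescale $(\gamma_n)$ and the metric. For an instance, define $(x_n)$ and $(u_n)$ by \eqref{eq:tm}, and let
\[
z_n=T_nu_n,\qquad s_n=d(x_n,x_{n+1}).
\]
By induction and (W1), the points $x_n,u_n,z_n$ are all within distance $1$ of $p$. We begin with some variants of the basic inequalities of \cite{Che23}.

\begin{lemma}\label{lem:basic}
For all $m\le n$, the following hold:
\begin{enumerate}
\item $d(x_n,u_n)\le2\alpha_n$, $\abs{\lambda d(u_n,z_n)-s_n}\le2\alpha_n$ and $\abs{\lambda d(x_n,T_nx_n)-s_n}\le6\alpha_n$;
\item $d(u_m,u_n)\le\beta_nd(x_m,x_n)+2(\alpha_m-\alpha_n)$;
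\item $d(z_m,z_n)\le d(u_m,u_n)+\frac4\lambda\delta_m(s_m+2\alpha_m)$;
\item $d(x_{m+1},x_{n+1})\le d(u_m,u_n)+4\delta_m(s_m+2\alpha_m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), use $d(x_n,u_n)=\alpha_nd(u,x_n)$ and $d(u_n,x_{n+1})=\lambda d(u_n,z_n)$. For (ii), pass through $\alpha_nu+\beta_nx_m$ and use (W2) and (W4). By \eqref{eq:res},
\[
d(z_m,z_n)\le d(u_m,u_n)+\frac{\abs{\gamma_n-\gamma_m}}{\gamma_m}d(u_m,z_m),
\]
and the fraction is at most $4\delta_m$. This gives (iii), and (iv) follows by (W4).
\end{proof}

In the next lemma, the point is to apply \eqref{eq:res} along an orbit of a single mapping, where the residual is already known to be small.

\begin{lemma}\label{lem:compare}
If $N\ge1$ and $N/2\le m\le n\le N+1$, then
\[
d(x_m,x_n)\le C\Bigl(\delta_N+\frac{n-m}N\Bigr).
\]
\end{lemma}
\begin{proof}
Let $(x_i')$, $(u_i')$ be given by \eqref{eq:tm} for the constant family $T_N$, with the same $u$ and $x_0$. A constant family satisfies \eqref{eq:res} for any step sizes, so \cite[Theorem~3.10]{Che23} gives $d(x_i',x_{i+1}')\le\frac6{i+2}$. Hence $\lambda d(u_i',T_Nu_i')\le\frac{10}{i+2}$. Let $e_i=d(x_i,x_i')$. For $i\le N$, by (W4) and \eqref{eq:res},
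\[
e_{i+1}\le\beta_ie_i+\lambda d(T_iu_i',T_Nu_i')\le\beta_ie_i+\frac{40\delta_i}{i+2}.
\]
By \eqref{eq:env}, $(i+1)(i+2)e_{i+1}\le i(i+1)e_i+40(N+2)\delta_N$. Summing, we get $e_i\le80\delta_N$ for $N/2\le i\le N+1$, and the triangle inequality concludes the proof.
\end{proof}

\subsection{Upper bounds}

Let $\chi=0$ when we work in normed or CAT(0) spaces, and $\chi=1$ when we work in general $W$-hyperbolic spaces. Define
\[
\phi_n=\frac1{n+2}+\chi\sqrt{\frac{\delta_n}{n+2}}+\delta_n^2.
\]
The following proposition is the main step.

\begin{proposition}\label{prop:local}
Let $N,P\in\N^*$ with $P^2\le N/2$, and put
\[
\delta=\delta_N,\qquad\bar s=\frac1N+\max_{N-P^2\le i\le N}s_i,\qquad\eps=\Bigl(\delta+\frac1N\Bigr)\bar s.
\]
Then
\[
s_N\le(1-\lambda)\bar s+C\Bigl(\frac1N+\frac\delta P+\eps P+\chi\frac PN\Bigr).
\]
\end{proposition}
\begin{proof}
Note that $\eps\ge1/N^2$, and that $\delta_m\le2\delta$ for $m\ge N/2$. By Lemma~\ref{lem:basic}, for $N-P^2\le m\le N$ and $m\le n\le N+1$,
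\begin{align}
\begin{split}
d(u_m,u_n)&\le d(x_m,x_n)+C(n-m)/N^2,\\
\max\set{d(z_m,z_n),d(x_{m+1},x_{n+1})}&\le d(u_m,u_n)+C\eps.
\end{split}\label{eq:window}
\end{align}

\textbf{The case $\chi=1$.} Consider the following Markov chain on triples $(m,n,i)$, where $m\le n$ and $i\in\set{0,1}$. It starts at $(N,N,1)$ and stops at the triples $(m,m,0)$. At each step, $n$ decreases by $1$ if $i=0$, and $m$ decreases by $1$ if $i=1$. After that, $i$ is switched with probability $\lambda$. During the first $P^2$ steps, $m\ge N-P^2$. Put
\[
H=n-m+\frac i\lambda,\qquad V(m,n,0)=d(u_m,u_n),\qquad V(m,n,1)=d(u_m,z_n).
\]
If $i=0$, the increment of $H$ is $-1$ with probability $1-\lambda$ and $\frac1\lambda-1$ with probability $\lambda$. If $i=1$, the signs are reversed. So $H$ is as in Lemma~\ref{lem:walk}. By (W1), for $j\ge1$ and $y\in X$,
\[
d(u_j,y)\le(1-\lambda)d(u_{j-1},y)+\lambda d(z_{j-1},y)+2\alpha_j.
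\]
Use this with $(j,y)=(n,u_m)$ if $i=0$, and with $(j,y)=(m,z_n)$ and \eqref{eq:window} if $i=1$. It shows that $V$ exceeds its expected next value by at most $C(\eps+1/N)$. By Lemmas~\ref{lem:basic} and~\ref{lem:compare}, $V\le C(H/N+\delta\mathbf 1_{\set{H>0}})$. Lemma~\ref{lem:walk} gives
\[
d(u_N,z_N)\le C(1/N+\delta/P+\eps P+P/N),
\]
and we conclude by Lemma~\ref{lem:basic}(i).

\textbf{The case $\chi=0$.} Let $N-P^2\le m<n\le N$, and write
\begin{gather*}
w=d(x_{m+1},x_{n+1}),\qquad b_1=d(x_m,x_{n+1}),\qquad b_2=d(x_{m+1},x_n),\\
\ell_i=d(u_i,u_{i+1}),\qquad g=(s_m-\ell_m)_++(s_n-\ell_n)_+,\qquad\eta=\eps+\frac{n-m}{N^2}.
\end{gather*}
By \eqref{eq:window}, $s_{i+1}-C\eps\le\ell_i\le s_i+C\eps$ for $N-P^2\le i\le N$. Therefore
\begin{align}
0\le g\le s_m-s_{m+1}+s_n-s_{n+1}+C\eps.\label{eq:g}
\end{align}

\textbf{Claim:} If $w>(n-m)/N$, then
\[
w\le\lambda d(x_m,x_n)+\frac{1-\lambda}2(b_1+b_2+g)+C\eta.
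\]

\textbf{Proof of claim:} Suppose first that $X$ is normed, and translate so that $u=0$. From \eqref{eq:tm},
\begin{align*}
(2-\lambda)(x_{n+1}-x_{m+1})={}&(1-\lambda)\bigl((x_{n+1}-x_m)+(x_n-x_{m+1})\bigr)\\
&+\lambda(z_n-z_m)-(1-\lambda)(\alpha_nx_n-\alpha_mx_m).
\end{align*}
By Lemma~\ref{lem:compare}, the last term has norm at most $C\eta$. Hence
\[
(2-\lambda)w\le(1-\lambda)(b_1+b_2)+\lambda d(x_m,x_n)+C\eta.
\]
Add the inequality $\lambda w\le\lambda d(x_m,x_n)+C\eta$, which follows from \eqref{eq:window}.

Suppose now that $X$ is CAT(0). Apply \eqref{eq:cn} to $d^2(x_{n+1},x_{m+1})$ twice, expanding first $x_{m+1}$ and then $x_{n+1}$. Add the results and use \eqref{eq:cs} for $x_{m+1},x_{n+1},z_m,z_n$. Since
\[
\lambda(1-\lambda)d^2(u_i,z_i)=(1-\lambda)d^2(u_i,x_{i+1})+\lambda d^2(z_i,x_{i+1}),
\]
we obtain
\begin{align}
2w^2\le(1-\lambda)\Gamma+2\lambda w\,d(z_m,z_n),\label{eq:Gamma}
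\end{align}
where $\Gamma=d^2(u_m,x_{n+1})+d^2(u_n,x_{m+1})-d^2(u_m,x_{m+1})-d^2(u_n,x_{n+1})$.

Let $h_i=d^2(u,x_i)$. We use \eqref{eq:cn} again, to expand $u_i$ in $d^2(u_i,x_{j+1})$ and $u_{i+1}$ in $\ell_i^2$. As $\alpha_{i+1}/\beta_{i+1}=\frac2{i+1}$, this gives
\begin{align*}
d^2(u_i,x_{j+1})&\le d^2(x_i,x_{j+1})+\alpha_ih_{j+1}-\alpha_i\beta_ih_i,\\
d^2(u_i,x_{i+1})&\ge\ell_i^2+\alpha_{i+1}h_{i+1}-\frac{2\beta_i^2}{i+1}h_i.
\end{align*}
It follows that $\Gamma\le b_1^2+b_2^2-\ell_m^2-\ell_n^2+\Gamma'$, where
\[
\Gamma'=(\alpha_m-\alpha_n)(h_{n+1}-h_{m+1})+\sum_{i\in\set{m,n}}\Bigl(\frac{2h_{i+1}}{(i+2)(i+3)}-\frac{2\beta_ih_i}{(i+1)(i+2)}\Bigr).
\]
The terms of order $1/N$ have cancelled. We have $h_i\le4$ and $\abs{h_i-h_j}\le4d(x_i,x_j)$, and the coefficients of $h_{i+1}$ and $h_i$ in the sum differ in absolute value by at most $C/N^3$. Since $w>1/N$,
\[
\Gamma'\le C\,\frac{(n-m)w+\bar s}{N^2}\le Cw\eta.
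\]
Next, $\abs{b_1-b_2}\le s_m+s_n\le\ell_m+\ell_n+g$, and therefore
\[
(b_1-b_2)^2-(\ell_m+\ell_n)^2\le2g\abs{b_1-b_2}\le2g(b_1+b_2).
\]
With $b=\frac12(b_1+b_2+g)$, this implies $b_1^2+b_2^2-\ell_m^2-\ell_n^2\le2b^2$. By \eqref{eq:window} and \eqref{eq:Gamma}, the number $a=d(x_m,x_n)+C\eta$, for a suitable $C$, satisfies
\[
w\le a\qquad\text{and}\qquad w^2\le(1-\lambda)b^2+\lambda wa.
\]
We conclude that $w\le(1-\lambda)b+\lambda a$, from the first inequality if $w\le b$ and from the second if $w>b$. \hfill$\blacksquare$

\medskip
Let $\tilde d(m,n)=\max\set{d(x_m,x_n),(n-m)/N}$. Then
\begin{align}
\tilde d(m+1,n+1)\le\lambda\tilde d(m,n)+\frac{1-\lambda}2\bigl(\tilde d(m,n+1)+\tilde d(m+1,n)+g\bigr)+C\eta.\label{eq:lazy}
\end{align}
Indeed, this follows from the claim if $w>(n-m)/N$, and it is immediate otherwise.

Consider the Markov chain that starts at $(N,N+1)$, stops on the diagonal, and moves from $(m+1,n+1)$ to $(m,n)$, $(m,n+1)$ and $(m+1,n)$ with probabilities $\lambda$, $\frac{1-\lambda}2$ and $\frac{1-\lambda}2$. Put
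\[
H(m,n)=n-m,\qquad V(m,n)=\tilde d(m,n)+\rho(s_m+s_n),\qquad\rho=\frac{1-\lambda}{1+\lambda}.
\]
Again $H$ is as in Lemma~\ref{lem:walk}. Each index decreases with probability $\frac{1+\lambda}2$. So, by \eqref{eq:g} and \eqref{eq:lazy}, $V$ exceeds its expected next value by at most $C(\eps+H/N^2)$. By Lemma~\ref{lem:compare} and $s_{N+1}\le s_N+C\eps$,
\[
V\le2\rho\bar s+C\eps+C(H/N+\delta\mathbf 1_{\set{H>0}}).
\]
Lemma~\ref{lem:walk} now yields
\[
(1+\rho)s_N\le V(N,N+1)\le2\rho\bar s+C(1/N+\delta/P+\eps P).
\]
It remains to note that $\frac{2\rho}{1+\rho}=1-\lambda$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every instance and all $m,n\in\N$,
\[
d(x_n,x_{n+1})\le C\phi_n\qquad\text{and}\qquad d(x_n,T_mx_n)\le C\phi_n,
\]
where one can take $\chi=0$ if $X$ is normed or CAT(0).
\end{theorem}
\begin{proof}
By \eqref{eq:res}, $d(x_n,T_mx_n)\le3d(x_n,T_nx_n)$. In view of Lemma~\ref{lem:basic}(i), it suffices to bound $s_n$. Let $K\ge4$, and suppose that $N$ is the least index with $s_N>K\phi_N$. Then $N\ge1$. We show that $s_N\le C\phi_N$ with $C$ independent of $K$, which is a contradiction for large $K$.

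By \eqref{eq:env}, $((n+2)^2\phi_n)$ is nondecreasing. So the minimality of $N$ gives
\begin{align}
s_i\le\Bigl(\frac{N+2}{i+2}\Bigr)^2s_N\qquad(i\le N).\label{eq:first}
\end{align}
Let $\delta=\delta_N$. Put $Q=\min\{\sqrt N,1/\delta\}$ if $\chi=0$ and $Q=\min\{\sqrt{N\delta},1/\delta\}$ if $\chi=1$. Since $\delta/\sqrt N\le\delta^2+1/N$, in both cases
\[
\frac1N+\frac\delta Q+\chi\frac QN\le C\phi_N.
\]
Let $\theta\in(0,\frac12)$, to be chosen depending only on $\lambda$. If $\theta Q<1$, then Lemma~\ref{lem:compare} gives $s_N\le C(\delta+1/N)\le C\phi_N/\theta$.

Otherwise, let $P=\lfloor\theta Q\rfloor\ge\theta Q/2$. Then $P^2\le\theta^2N$ and $(\delta+1/N)P\le2\theta$. By \eqref{eq:first}, $\bar s\le1/N+(1-\theta^2)^{-2}s_N$, so Proposition~\ref{prop:local} gives
\[
s_N\le\frac{1-\lambda+C\theta}{(1-\theta^2)^2}\,s_N+\frac C\theta\phi_N.
\]
Choose $\theta$ such that the coefficient of $s_N$ is at most $1-\lambda/2$.
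\end{proof}

\subsection{A lower bound in Hilbert spaces}

By a \emph{curve} we mean a family $(T^\gamma)_{\gamma\in[1,2]}$ of nonexpansive self-mappings of $X$, with a common fixed point, such that
\begin{align}
d(T^\gamma x,T^{\gamma'}x)\le\tfrac12\abs{\gamma-\gamma'}\,d(x,T^{\gamma'}x)\label{eq:curve}
\end{align}
for all $x,\gamma,\gamma'$. For any $\gamma_n\in[1,1+\delta_n]$, the mappings $T_n=T^{\gamma_n}$ satisfy \eqref{eq:res}. We then say that the instance \emph{comes from a curve}.

The first construction moves a part of size $\delta_N$ of the anchor into a slowly rotating direction, and from there into faster and faster ones, until the angle of rotation is of order $\delta_N$. Each transfer alternates two nearby reflections, as in Grover's search algorithm \cite{Gro96}.

\begin{proposition}\label{prop:hilbert}
If $N\delta_N^2$ is large enough in terms of $\lambda$, then there is an instance, coming from a curve of linear mappings of a finite-dimensional Hilbert space, with $\norm{x_N-T_Nx_N}\ge c\delta_N^2$.
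\end{proposition}
\begin{proof}
Let $\delta=\delta_N$, $q=\lceil C_1/\delta\rceil$ and $\theta=\frac\pi{4q}$, where $C_1\ge1$ is chosen below. Let $I$ be the least integer with $2^I\ge16\pi^2q/\lambda$, and define $J$ by $4^J\le N<4^{J+1}$. As $N\delta^2$ is large, $I<J$ and $q2^{J+2}\le N/2$.

\textbf{The mappings.} Take a complex Hilbert space with orthonormal basis $e_*,e_I,\dots,e_J$. Put $\omega_j=\pi2^{-j}\le\lambda/50$ and $\varrho_j=1-\omega_j^2/\lambda$, and define
\[
U_0e_*=e_*,\quad U_0e_j=\exp(\mathrm i\omega_j)e_j,\qquad S_0e_*=\varrho_Je_*,\quad S_0e_j=\varrho_jU_0e_j.
\]
We have $\norm{S_0-(1-\lambda)\Id}\le\lambda$, because $\varrho_J\in[1-\lambda,1]$ and
\[
\abs{\varrho_j\exp(\mathrm i\omega_j)-(1-\lambda)}^2\le(\lambda-\omega_j^2/\lambda)^2+\omega_j^2\le\lambda^2.
\]
The eigenvalue of $\Id-S_0$ at $e_j$ has modulus in $[\omega_j/2,2\omega_j]$, and the one at $e_*$ is $\omega_J^2/\lambda$.

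We orient rotations of a plane $(e,e')$ from $e$ towards $e'$. Let $R_1$ rotate the plane $(e_*,e_J)$ by $\theta'=2^{-J}\theta$. Let $R_2$, respectively $R_3$, rotate by $\theta$ every plane $(e_j,e_{j-1})$ with $I<j\le J$ and $j$ even, respectively odd. The remaining basis vectors are fixed. Put $S_l=R_lS_0R_l^{-1}$ and $U_l=R_lU_0R_l^{-1}$ for $l=1,2,3$.

Conjugating a matrix $\operatorname{diag}(g,g')$ by a rotation of angle $\vartheta$ changes it by $\abs{g-g'}\sin\vartheta$ in norm. For the eigenvalues of $\Id-S_0$, the ratio $\abs{g-g'}/\min\set{\abs g,\abs{g'}}$ is at most $C$ on $(e_j,e_{j-1})$ and at most $C2^J$ on $(e_*,e_J)$. Hence, for a suitable $C_1$,
\[
\norm{S_lx-S_0x}\le C\theta\norm{x-S_0x}\le\frac\delta{24}\norm{x-S_0x}.
\]
Let $S^\gamma$ interpolate affinely between the values $S^{1+l\delta/3}=S_l$, $0\le l\le3$, and be constant for $\gamma\ge1+\delta$. Then
\[
\|S^\gamma x-S^{\gamma'}x\|\le\tfrac14\abs{\gamma-\gamma'}\norm{x-S_0x}\le\tfrac12\abs{\gamma-\gamma'}\|x-S^{\gamma'}x\|.
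\]
So $T^\gamma=\lambda^{-1}(S^\gamma-(1-\lambda)\Id)$ is a curve. Take $p=0$ and $u=x_0=e_*$. Since $x_{n+1}=S^{\gamma_n}(\alpha_ne_*+\beta_nx_n)$, we get
\begin{align}
x_N=\sum_{k=0}^{N-1}\frac{2(k+1)}{N(N+1)}\,S^{\gamma_{N-1}}\cdots S^{\gamma_k}e_*.\label{eq:sum}
\end{align}

\textbf{The step sizes.} A \emph{$(j,l)$-round} consists of $2^j$ steps with $S_0$ followed by $2^j$ steps with $S_l$. The first $N$ steps are divided into three phases:
\begin{enumerate}[label=(\alph*)]
\item steps with $S_0$, as many as are needed to make the total equal to $N$;
\item $2^{J-2}$ rounds of type $(J,1)$;
\item for $j=J,J-1,\dots,I+1$ in turn, $q$ rounds of type $(j,l)$, where $l=2$ for even $j$ and $l=3$ for odd $j$.
\end{enumerate}
Each of (b) and (c) has at most $N/2$ steps. Put $\gamma_n=1$ for $n\ge N$. Then (I1) holds.

On $(e_j,e_{j-1})$, the operator $U_0^{2^j}$ is the reflection $\operatorname{diag}(-1,1)$. Therefore, for $l$ as in (c), $U_l^{2^j}U_0^{2^j}$ rotates this plane by $2\theta$. Likewise, $U_1^{2^J}U_0^{2^J}$ rotates $(e_*,e_J)$ by $2\theta'$.

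With the $U$'s in place of the $S$'s, the $q$ rounds for $j$ in phase (c) would thus send $e_j$ to $e_{j-1}$. With the $S$'s, the error is at most $q2^{j+1}\omega_{j-1}^2/\lambda=8\pi^2q2^{-j}/\lambda$. All operators have norm at most $1$, so the product $\Pi$ of phase (c) satisfies
\[
\norm{\Pi e_J-e_I}\le8\pi^2q2^{-I}/\lambda\le\tfrac12.
\]
The operators of this phase preserve the line through $e_*$.

Let $N_1$ be the time at which phase (c) begins, and let $k<N_1$. Then $S^{\gamma_{N_1-1}}\cdots S^{\gamma_k}e_*=\varrho_J^{N_1-k}v_k$, where $v_k$ is the image of $e_*$ under the corresponding product of $U$'s. As $U_0$ fixes $e_*$ and $U_1$ fixes $R_1e_*$, an incomplete initial round moves $e_*$ by at most $2\theta'$. So, if $r_k$ complete rounds of phase (b) remain at time $k$, then
\[
\operatorname{Re}\langle v_k,e_J\rangle\ge\sin(2\theta'r_k)-2\theta'.
\]
The sine is always nonnegative. For at least $4^J/4\ge N/16$ values of $k$ we have $r_k\ge2^{J-3}$, and then it is at least $\theta/8$. These $k$ have total weight at least $c$ in \eqref{eq:sum}. Also $\varrho_J^N\ge c$, since $\omega_J^2\le4\pi^2/N$. It follows that
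\[
x_N=\zeta\,\Pi e_J+\zeta'e_*\quad\text{for some }\zeta,\zeta'\text{ with }\operatorname{Re}\zeta\ge c\theta-2\theta'\ge c\delta.
\]
Looking at the coordinate $e_I$, we obtain $\norm{x_N-T_Nx_N}\ge\omega_I\abs\zeta/4\ge c\delta^2$.
\end{proof}

\subsection{A lower bound in $W$-hyperbolic spaces}

In the second construction, the orbit travels around a thin cylinder. The Mann step follows a helix, and the step towards the anchor brings the point back to the base of the cylinder without undoing the rotation. The cylinder is just high enough for the distance to be convex along helices.

\begin{proposition}\label{prop:W}
If $N\delta_N$ is large enough in terms of $\lambda$, then there is an instance, coming from a curve on a $W$-hyperbolic space, with $d(x_N,T_Nx_N)\ge c\sqrt{\delta_N/N}$.
\end{proposition}
\begin{proof}
Put
\[
h=\frac1N,\quad D=\frac{\delta_N}8,\quad\omega=(2^{17}DN)^{-1/2},\quad\kappa=2^{14}\omega^2,\quad k=\Bigl\lceil\frac{100}{\lambda^2}\Bigr\rceil.
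\]
As $N\delta_N$ is large, $\kappa\le\omega\le2^{-14}$, $k\omega\le\frac14$ and $k\le N$. Note that
\begin{align}
D\kappa=\frac1{8N}\le\frac{\alpha_n}4\qquad(n\le2N).\label{eq:slack}
\end{align}

\textbf{The cylinder.} Let $\norm\sigma$ be the distance from $\sigma\in\R$ to the nearest integer, and define
\[
f(\sigma)=\norm\sigma-2\bigl(\norm\sigma-\tfrac14\bigr)_+^2,\qquad F(\sigma,\tau)=f(\sigma)+\kappa\sqrt{f(\sigma)^2+\tau^2}.
\]
As $f$ is a concave nondecreasing function of $\norm\sigma$ that vanishes at $0$, both $f$ and $F$ are even and subadditive. Let $v=(\omega,1)$. For $\abs\tau\le1$,
\[
F(\sigma,\tau)\le1,\qquad F(\sigma,0)\le2\norm\sigma,\qquad F(0,\tau)\le\kappa,\qquad F(\tau v)\le3\omega.
\]

Moreover, in the strip $\abs\tau\le1$, the function $F$ is convex along every line of direction $v$. It suffices to check this locally. Where $\norm\sigma<\frac14$, $F$ is a translate of a norm. Where $\norm\sigma>\frac18$, $f$ is $C^1$ and piecewise $C^2$, with $\frac18\le f\le\frac38$, $\abs{f'}\le1$ and $f''\ge-4$. Writing $G=\sqrt{f^2+\tau^2}\le2$, the second derivative of $F$ along $v$ is
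\[
\omega^2f''+\kappa\Bigl(\frac{(f-\omega\tau f')^2}{G^3}+\frac{\omega^2ff''}G\Bigr)\ge-4\omega^2+\kappa(2^{-11}-4\omega^2)\ge0.
\]

\textbf{The space.} For $a=(t,\xi)$ and $a'=(t',\xi')$, with $t,t'\ge0$ and $\xi,\xi'\in\R\times[0,1]$, define
\begin{align*}
e(a,a')&=\abs{t-t'}+\min\set{t,t'}F(\xi-\xi'),\\
d(a,a')&=\max\set{\abs{t-t'},De(a,a')}.
\end{align*}
These are pseudometrics. Indeed, add to the cylinder a point $*$ at distance $1$ from all others. Then $e$ is the $L^1$ distance between the functions on $(0,\infty)$ that equal $\xi$ on $(0,t)$ and $*$ elsewhere. We identify points at distance $0$. The points with $t=0$ become a single point $o$, and $d(o,(t,\xi))=t$. Put
\[
\hat u_n=\Bigl(\frac{\lambda hn}3,\lambda\omega n,0\Bigr),\quad\hat z_n=\hat u_n+(h,\omega,1),\quad\hat x_n=\Bigl(\frac{\lambda h(n+2)}3,\lambda\omega n,\lambda\Bigr).
\]
Let $A$ consist of the points $\hat u_n,\hat z_n,\hat x_n,\hat x_{n+1}$ for $n\le2N$; note that $o=\hat u_0$. Consider the pairs $([a],a)$ for $a\in A$ and, for $n\le2N$, the \emph{Mann pairs} and \emph{anchor pairs}
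\[
\bigl((1-\lambda)[\hat u_n]+\lambda[\hat z_n],\ \hat x_{n+1}\bigr),\qquad\bigl(\alpha_n[o]+\beta_n[\hat x_n],\ \hat u_n\bigr).
\]

\textbf{Claim:} These pairs satisfy the hypothesis of Lemma~\ref{lem:extension} with $\eta=4D\omega h$.

\textbf{Proof of claim:} Let $(\mu,b)$ and $(\mu',b')$ be two of the pairs. Let $a=(t,\xi)$ and $a'=(t',\xi')$ be random points with laws $\mu,\mu'$, coupled in any way. In the $n$-th anchor pair we represent $o$ by $(0,\lambda\omega n,\lambda)$, so that $\xi$ is constant. The coordinatewise mean $\E a$ is $b+(0,0,\lambda)$ for an anchor pair and $b$ for the other pairs. In particular, the first coordinates of $b$ and $b'$ differ by $\abs{\E t-\E t'}\le\E d(a,a')$. It remains to prove that
\begin{align}
De(b,b')\le\E d(a,a')+\eta.\label{eq:goal}
\end{align}

Let $\Psi=F(\xi-\xi')$ and $\Psi_0=F(\E\xi-\E\xi')$. The vector $\xi-\xi'$ differs from its mean by $\tau v$ with $\abs\tau\le1$. Hence $\abs{\Psi-\Psi_0}\le3\omega$ and, by convexity, $\E\Psi\ge\Psi_0$. For any constant $r\ge0$,
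\[
e(a,a')=\bigl(\abs{t-t'}+\min\set{t,t'}\Psi_0\bigr)+r(\Psi-\Psi_0)+(\min\set{t,t'}-r)(\Psi-\Psi_0).
\]
The first bracket is convex in $(t,t')$, because $\Psi_0\le1$. Taking expectations,
\begin{align}
e(\E a,\E a')\le\E e(a,a')+3\omega\,\E\abs{\min\set{t,t'}-r}.\label{eq:jensen}
\end{align}

If neither pair is an anchor pair, then $t$ and $t'$ each vary by at most $h$, and \eqref{eq:jensen} gives \eqref{eq:goal}. If both are anchor pairs, then $\Psi=\Psi_0$ and the error term is absent, so $e(b,b')=e(\E a,\E a')\le\E e(a,a')$.

Finally, suppose that $(\mu,b)$ is the $n$-th anchor pair and $(\mu',b')$ is not an anchor pair. Let $t_*$ be the least value of $t'$, so that $t_*\le t'\le t_*+h$. Let $r$ be the minimum of $t_*$ and the first coordinate of $\hat x_n$. Then $\E\abs{\min\set{t,t'}-r}\le h+\alpha_nt_*$. We also have $e(b,b')\le e(\E a,\E a')+\kappa(t_*+h)$. By \eqref{eq:jensen} and \eqref{eq:slack},
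\begin{align*}
De(b,b')&\le D\,\E e(a,a')+D(3\omega\alpha_n+\kappa)t_*+\eta\\
&\le D\,\E e(a,a')+\tfrac12\alpha_nt_*+\eta.
\end{align*}
Now $d\ge De$ everywhere. On the event $a=o$, which has probability $\alpha_n$, we even have $d(a,a')-De(a,a')=(1-D)t'\ge t_*/2$. This proves \eqref{eq:goal}. \hfill$\blacksquare$

\medskip
Let $Y$ be the injective $W$-hyperbolic space given by Lemma~\ref{lem:extension}, and let $X=[0,4]\times Y$ with the maximum metric.

\textbf{The mappings.} For $n\le2N$, let $\sigma_n$ be the fractional part of $\lambda\omega n$ and put $\gamma_n=1+4D\sigma_n$. For $n>2N$, put $\gamma_n=1$. Then (I1) holds, since $4D\le\delta_{2N}$ by \eqref{eq:env}. For $m,n\le2N$,
\begin{align}
d(\hat z_m,\hat z_n)\le d(\hat u_m,\hat u_n)+DhF(\sigma_m-\sigma_n,0)\le d(\hat u_m,\hat u_n)+\tfrac h2\abs{\gamma_m-\gamma_n}.\label{eq:data}
\end{align}
Give $X\times[1,2]$ the metric $d(x,x')+\frac h2\abs{\gamma-\gamma'}$, and define a partial mapping $\Theta$ into $Y$ by
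\[
\Theta(\zeta,y,\gamma)=o\quad\text{if }\zeta\le1,\qquad\Theta(\zeta,\hat u_n,\gamma_n)=\hat z_n\quad\text{if }\zeta\ge2,\ n\le2N.
\]
It is nonexpansive, by \eqref{eq:data} and because $d(o,\hat z_n)\le1$. Extend it nonexpansively to $X\times[1,2]$ and put
\[
T^\gamma(\zeta,y)=\bigl((\zeta-h)_+,\Theta(\zeta,y,\gamma)\bigr).
\]
These mappings are nonexpansive and fix $p=(0,o)$. They all agree where $\zeta\le1$, and they move every other point by at least $h$. So \eqref{eq:curve} holds.

\textbf{The orbit.} Take $u=x_0=(4,o)$. For $n\le2N$, the first coordinates of $x_n$ and $u_n$ are at least $4-nh\ge2$. Let $x_n^Y,u_n^Y,z_n^Y$ be the second coordinates of $x_n,u_n,z_n$. The definition of $\Theta$ gives $d(z_n^Y,\hat z_n)\le d(u_n^Y,\hat u_n)$. By (W4) and the choice of $W$,
\[
d(u_n^Y,\hat u_n)\le\beta_nd(x_n^Y,\hat x_n)+\eta,\qquad d(x_{n+1}^Y,\hat x_{n+1})\le d(u_n^Y,\hat u_n)+\eta.
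\]
Since $\beta_0=0$, we get $d(x_n^Y,\hat x_n)\le2n\eta\le16D\omega$ for $1\le n\le2N$. On the other hand,
\[
d(\hat x_N,\hat x_{N+k})\ge D\frac\lambda3f(\lambda\omega k)=\frac{\lambda^2k}3D\omega\ge33D\omega.
\]
Hence $d(x_N,x_{N+k})\ge D\omega$.

Divide the metric of $X$ by $4$, so that (I3) holds. By Lemma~\ref{lem:basic}(ii) and (iv), $s_{n+1}\le3s_n+C/N$ for $n\ge N$. As $k$ depends only on $\lambda$,
\[
c\sqrt{\delta_N/N}\le D\omega/4\le s_N+\dots+s_{N+k-1}\le C(s_N+1/N).
\]
Since $N\delta_N$ is large, the result follows from Lemma~\ref{lem:basic}(i).
\end{proof}

\subsection{Sharp rates of $(T_n)$-asymptotic regularity}

For a class $\mathcal C$ of spaces, let $R_n(\mathcal C)$ be the supremum of $d(x_n,T_nx_n)$ over all instances with $X\in\mathcal C$.

\begin{theorem}\label{thm:sharp}
Let $\lambda\in(0,1)$ and $\beta_n=1-\frac2{n+2}$, and let $(\delta_n)\subset(0,\frac12]$ satisfy \eqref{eq:env}. The following hold for all $n\ge1$, with constants depending only on $\lambda$.
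\begin{enumerate}
\item If $\mathcal C$ is the class of Hilbert spaces, of normed spaces or of CAT(0) spaces, then
\[
R_n(\mathcal C)\asymp\frac1n+\delta_n^2.
\]
\item If $\mathcal C$ is the class of $W$-hyperbolic spaces, then
\[
R_n(\mathcal C)\asymp\frac1n+\sqrt{\frac{\delta_n}n}+\delta_n^2.
\]
\end{enumerate}
In particular, the instances in $\mathcal C$ have a common linear rate of $(T_n)$-asymptotic regularity if and only if $\delta_n=O(1/\sqrt n)$ in case (i), and if and only if $\delta_n=O(1/n)$ in case (ii).
\end{theorem}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. For $X=\R$, the constant curve $T^\gamma=0$ and $u=x_0=1$, we have
\[
d(x_n,T_nx_n)=x_n\ge(1-\lambda)\alpha_{n-1}\ge c/n.
\]
Propositions~\ref{prop:hilbert} and~\ref{prop:W} give the terms $\delta_n^2$ and $\sqrt{\delta_n/n}$. Whenever the hypothesis of one of them fails, the corresponding term is at most $C/n$.
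\end{proof}

These examples depend on $n$. In Banach and in $W$-hyperbolic spaces they can be combined into one.

\begin{corollary}\label{cor:single}
Under the hypotheses of Theorem~\ref{thm:sharp}, for each $\chi\in\set{0,1}$ there is a single instance with $d(x_n,T_nx_n)\ge c\phi_n$ for infinitely many $n$. For $\chi=0$, it consists of linear mappings of a Banach space.
\end{corollary}
\begin{proof}
Let $N_0=1$ and $N_i=(N_{i-1}+1)^3$. For each $i\ge1$, the proof above gives an instance on a space $X_i$, coming from a curve with fixed point $p_i$, whose residual at time $N_i$ is at least $c\phi_{N_i}$. Let $\gamma_0=\gamma_1=1$, and let $\gamma_n$ be the step size of the $i$-th instance for $N_{i-1}<n\le N_i$. Running the $i$-th curve with $(\gamma_n)$ instead of its own step sizes changes $x_{N_i}$ by at most
\[
2\prod_{N_{i-1}<n<N_i}\beta_n=\frac{2(N_{i-1}+1)(N_{i-1}+2)}{N_i(N_i+1)}=o(1/N_i).
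\]
Let $X$ be the space of sequences in $\prod_iX_i$ at bounded distance from $(p_i)$, with the supremum metric. The coordinatewise mappings form a curve on $X$. With the step sizes $(\gamma_n)$ and the coordinatewise anchor and starting point, they give the required instance.
\end{proof}

\begin{example}
Let $\delta_n=\frac12\bigl(\frac2{n+2}\bigr)^a$, where $0\le a\le1$. Then $R_n(\mathcal C)\asymp n^{-r}$, where $r$ is given by the following table.
\begin{center}
\begin{tabular}{l|ccc}
 & $0\le a\le\frac13$ & $\frac13\le a\le\frac12$ & $\frac12\le a\le1$\\[1mm]\hline
Hilbert, normed, CAT(0) & $2a$ & $2a$ & $1$\\
$W$-hyperbolic & $2a$ & $(1+a)/2$ & $(1+a)/2$
\end{tabular}
\end{center}
\end{example}

The step sizes of \cite[Theorem~3.10]{Che23} belong to the case $a=1$. At the other extreme, take $\delta_n=\delta$ constant and as small as we like. Corollary~\ref{cor:single} then gives linear mappings of a Banach space, satisfying \eqref{eq:res} with $\gamma_n\in[1,1+\delta]$, for which $(x_n)$ is not $(T_n)$-asymptotically regular.

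The loss of the linear rate is caused by oscillation, and not by slow convergence of $(\gamma_n)$. Indeed, with $v_n=\abs{\gamma_{n+1}-\gamma_n}/\gamma_n$, the proof of Lemma~\ref{lem:basic} gives
\[
s_{n+1}\le\beta_{n+1}s_n+2(\alpha_n-\alpha_{n+1})+v_n(s_n+2\alpha_n).
\]
Since $\beta_{n+1}\alpha_n+\alpha_n-\alpha_{n+1}=\alpha_{n+1}$, an induction as in \cite{SabSht17} shows that $s_n\le\bigl(4\prod_{i<n}(1+\frac32v_i)-2\bigr)\alpha_n$. So every instance whose step sizes have bounded variation has a linear rate.

\section{Linear rates for the Tikhonov-forward-backward algorithm with oscillating step size}

Let $H$ be a Hilbert space, $A:H\rightrightarrows H$ be maximally monotone and $B:H\to H$ be $\beta$-cocoercive. For $\gamma_n\in(0,2\beta)$, the forward-backward operators
\[
T_n=(\Id+\gamma_nA)^{-1}(\Id-\gamma_nB)
\]
are nonexpansive and fix the zeros of $A+B$. They satisfy \eqref{eq:res} by \cite[Lemma~3.2]{BotMei21}. For this family, \eqref{eq:tm} is the Tikhonov-forward-backward algorithm of \cite{BotMei21,Che23}.

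\begin{corollary}
Let $\lambda\in(0,1)$ and $\beta_n=1-\frac2{n+2}$. Let $p$ be a zero of $A+B$ and let $M>0$ be a bound on $\norm{u-p}$ and $\norm{x_0-p}$. Suppose that, for some $\gamma,L>0$ and all $n\in\N$,
\[
\abs{\frac{\gamma_n}\gamma-1}\le\min\set{\frac12,\frac L{\sqrt{n+2}}}.
\]
Then, for all $m,n\in\N$,
\[
\max\set{\norm{x_n-x_{n+1}},\norm{x_n-T_mx_n}}\le\frac{CM(1+L^2)}{n+2}.
\]
\end{corollary}
\begin{proof}
The minimum in the hypothesis satisfies \eqref{eq:env}. Divide the step sizes by $\gamma$ and the norm by $M$, and apply Theorem~\ref{thm:upper} with $\chi=0$.
\end{proof}

Such step sizes may have variation of order $\sqrt n$ up to time $n$, whereas \cite[Section~4]{Che23} requires finite total variation. The same proof applies to the resolvents of an $m$-accretive operator with a zero in any Banach space, and to jointly $(P_2)$ families with a common fixed point in a CAT(0) space. These satisfy \eqref{eq:res} by \cite[Lemma~2.1]{FirLeu24} and \cite{LeuNicSip18}, respectively.

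\begin{thebibliography}{99}
\small

\bibitem{BaiBru96} J.-B. Baillon and R. E. Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. In \emph{Theory and Applications of Nonlinear Operators of Accretive and Monotone Type}. Dekker, 1996.

\bibitem{Bas20} G. Basso. Extending and improving conical bicombings. arXiv:2005.13941.

\bibitem{BerNik08} I. D. Berg and I. G. Nikolaev. Quasilinearization and curvature of Aleksandrov spaces. \emph{Geom. Dedicata} 133, 2008.

\bibitem{BotMei21} R. I. Bo\c{t} and D. Meier. A strongly convergent Krasnosel'ski\u{\i}-Mann-type algorithm for finding a common fixed point of a countably infinite family of nonexpansive operators in Hilbert spaces. \emph{J. Comput. Appl. Math.} 395, 2021.

\bibitem{BraCom18} M. Bravo and R. Cominetti. Sharp convergence rates for averaged nonexpansive maps. \emph{Israel J. Math.} 227, 2018.

\bibitem{BraComPav19} M. Bravo, R. Cominetti and M. Pavez-Sign\'e. Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces. \emph{Math. Program.} 175, 2019.

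\bibitem{Che23} H. Cheval. Rates of asymptotic regularity of the Tikhonov-Mann iteration for families of mappings. arXiv:2304.11366.

\bibitem{Che24} H. Cheval. Quantitative metastability of the Tikhonov-Mann iteration for countable families of mappings. arXiv:2406.03429.

\bibitem{CheKohLeu23} H. Cheval, U. Kohlenbach and L. Leu\c{s}tean. On modified Halpern and Tikhonov-Mann iterations. \emph{J. Optim. Theory Appl.} 197, 2023.

\bibitem{CheLeu23} H. Cheval and L. Leu\c{s}tean. Linear rates of asymptotic regularity for Halpern-type iterations. arXiv:2303.05406.

\bibitem{ComSotVai14} R. Cominetti, J. A. Soto and J. Vaisman. On the rate of convergence of Krasnosel'ski\u{\i}-Mann iterations and their connection with sums of Bernoullis. \emph{Israel J. Math.} 199, 2014.

\bibitem{ConCom23} J. P. Contreras and R. Cominetti. Optimal error bounds for non-expansive fixed-point iterations in normed spaces. \emph{Math. Program.} 199, 2023.

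\bibitem{FirLeu24} P. Firmino and L. Leu\c{s}tean. Quantitative asymptotic regularity of the VAM iteration with error terms for $m$-accretive operators in Banach spaces. arXiv:2402.17947.

\bibitem{FirLeu25} P. Firmino and L. Leu\c{s}tean. Quantitative results on a generalized viscosity approximation method. arXiv:2512.09968.

\bibitem{FogCol25} K. R. Foglia and V. Colao. On the rate of asymptotic regularity of iterative methods for nonexpansive mappings in CAT(0) spaces and hyperbolic optimization. arXiv:2510.25363.

\bibitem{Gro96} L. K. Grover. A fast quantum mechanical algorithm for database search. In \emph{Proc. 28th ACM Symposium on Theory of Computing}, 1996.

\bibitem{Isb64} J. R. Isbell. Six theorems about injective metric spaces. \emph{Comment. Math. Helv.} 39, 1964.

\bibitem{Koh05} U. Kohlenbach. Some logical metatheorems with applications in functional analysis. \emph{Trans. Amer. Math. Soc.} 357, 2005.

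\bibitem{Lan13} U. Lang. Injective hulls of certain discrete metric spaces and groups. \emph{J. Topol. Anal.} 5, 2013.

\bibitem{LeuNicSip18} L. Leu\c{s}tean, A. Nicolae and A. Sipo\c{s}. An abstract proximal point algorithm. \emph{J. Global Optim.} 72, 2018.

\bibitem{SabSht17} S. Sabach and S. Shtern. A first order method for solving convex bilevel optimization problems. \emph{SIAM J. Optim.} 27, 2017.

\end{thebibliography}

\end{document}
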